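\documentclass[onecolumn,10pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheoremstyle{mythm}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{mythm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{The Optimal Rate of Three-Server Coded Caching under Uncoded Placement for $K\le N$ and $M\ge N/K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a caching system in which two data servers each store half of $N$ files, a third server stores their bitwise XOR, and each of $K$ users caches $M$ files. The rate is the largest load among the three servers. Let $t=KM/N$ be a positive integer. The known schemes, due to Luo et al.\ and Cheng et al., pair up the messages of the Maddah-Ali--Niesen (MN) scheme and give rates between $\frac12$ and $\frac59$ of the MN rate. We give a scheme that needs no pairing. For $K\le N$ it serves every request at rate $\frac12\big[\binom{K}{t+1}-\binom{\max\{K-N/2,0\}}{t+1}\big]/\binom{K}{t}$, and we prove that no scheme with uncoded placement has a smaller worst-case rate. This is at most half of the MN rate, and it tends to $\frac38$ of that rate when $t=1$ and $K=N$ grows. Under MN placement we also find all achievable triples of server loads for every request of distinct files. For $K>N$ we come within a factor $\frac65$ of the optimum under uncoded placement. With $L$ data servers and $p$ suitably coded parity servers we obtain $\frac1{p+1}$ of the MN rate, which is optimal under uncoded placement if $N/L\ge K-t$.
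\end{abstract}

\section{Introduction}
A cache lets a user fetch content while the network is idle, so that less has to be sent when it is busy. Maddah-Ali and Niesen \cite{MN} showed that caches also allow one coded signal to help many users at once. In their model a single server with $N$ files broadcasts to $K$ users, each of which can store $M$ files. When $t=\frac{KM}{N}$ is an integer, their scheme, called the MN scheme below, has rate $R_{MN}=\frac{K-t}{t+1}$. A placement is \emph{uncoded} if every user stores a subset of the bits of the files. Among such placements $R_{MN}$ is optimal for $K\le N$ \cite{WTP}, and the optimum for all $K$ and $N$ was found in \cite{YMA}.

Several models with more than one server have been studied. Every server holds the whole library in \cite{SMK}, each file is spread over the servers by an erasure code in \cite{MGL}, and the servers hold separate libraries in \cite{KRJ}. We work in the model of Luo, Aggarwal and Peleato \cite{LAP}, where files are kept whole and protected by parity. Data servers $A$ and $B$ hold $N/2$ files each, and a parity server $P$ holds their XOR. Each server has its own error-free broadcast channel, and the rate is the load of the busiest channel.

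Luo et al.\ replaced certain pairs of MN messages by one message from each server. This gives the rate $(\frac12+\frac16\Delta)R_{MN}$, where $\Delta\le\frac13$ is the fraction of messages left unpaired. They obtained $\Delta=0$ when $t$ is even and the request is symmetric, i.e., $A$ and $B$ are asked for equally many files. For symmetric requests and odd $t$, Cheng, Zhang, Jiang and Wei \cite{CZJW} found a pairing that leaves a smaller fraction $\Delta'$ in most cases. These are the best rates we know of for this model, and none of them is below $\frac12R_{MN}$.

In this paper we show that if $K\le N$ and $t$ is a positive integer, then the smallest worst-case rate under uncoded placement is exactly
\begin{equation}\label{eq-intro}
R^*=\frac12R_{MN}-\frac12\binom{\max\{K-N/2,\,0\}}{t+1}\Big/\binom{K}{t}.
\end{equation}
So the term $\frac16\Delta'$ disappears, for asymmetric as well as symmetric requests. When $t<K-N/2$ the rate is also strictly below $\frac12R_{MN}$, which improves the known result for even $t$ too. This second gain is largest for small $t$: if $K=N$ grows with $t$ fixed, then $R^*/R_{MN}$ tends to $\frac12-2^{-t-2}$. We also determine the region of achievable loads under MN placement for each request of distinct files, and we give bounds for $K>N$ and for more servers.

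Several ingredients come from earlier work. Sending a user the unwanted companion of its packet, to be converted by the parity server, is the idea of \cite{LAP}. Reading different parts of a packet from disjoint groups of servers is familiar from batch codes and PIR codes \cite{IKOS,FVY}. The linear relations among MN messages are from \cite{YMA}, and our lower bounds adapt the argument of \cite{WTP,YMA}. The main new step is to let the data servers send only linearly independent combinations, while the parity server alone completes the dependent messages.

Section \ref{sec-pre} fixes the model and recalls the known schemes. Section \ref{sec-three} proves \eqref{eq-intro}. Section \ref{sec-general} deals with more users and more servers, and Section \ref{sec-con} lists what remains open.

\section{Preliminaries}\label{sec-pre}
\subsection{MN scheme and its redundant messages}
Let $\cK=\{1,\ldots,K\}$ be the set of users, and let each file have $F$ bits. We write $+$ for XOR and put $\binom ab=0$ if $a<b$. Unless stated otherwise, $t=\frac{KM}{N}$ is an integer with $1\le t\le K-1$. (For $t=K$ nothing has to be sent.) The letter $\cS$ always denotes a $(t+1)$-subset of $\cK$.

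In \emph{MN placement} each file $W_i$ is cut into $\binom Kt$ equal packets $W_{i,\cT}$, one for each $t$-subset $\cT$ of $\cK$, and user $k$ stores all packets with $k\in\cT$. If user $k$ requests $W_{d_k}$, a single server broadcasts the messages
\begin{equation}\label{eq-MN}
\sum_{k\in\cS}W_{d_k,\cS\setminus\{k\}}.
\end{equation}
A user in $\cS$ has cached all terms of \eqref{eq-MN} except its own. We say that $\cS$ is \emph{served} if each $k\in\cS$ can recover the packet of its requested file labelled $\cS\setminus\{k\}$. A delivery is correct once every $\cS$ is served.

For $0\le m\le K$ define
\begin{equation}\label{eq-rho}
\rho(m)=\frac{\binom{K}{t+1}-\binom{K-m}{t+1}}{\binom Kt}=\sum_{s=1}^m q_s(t),
\qquad
q_s(\tau)=\frac{\binom{K-s}{\tau}}{\binom K\tau}=\frac{\binom{K-\tau}{s}}{\binom Ks},
\end{equation}
and put $\rho(m)=\rho(K)$ for $m>K$. The function $\rho$ is nondecreasing, and $\rho(m)=R_{MN}$ if and only if $m\ge K-t$.

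\begin{lemma}[{\cite[Lemma 1 and (14)]{YMA}}]\label{le-YMA}
For each requested file choose one user requesting it, called its \emph{leader}. Then each message \eqref{eq-MN} is, identically in the packets, a sum of messages whose sets contain a leader. Hence a single server can serve a request for $m$ different files with load $\rho(m)$.
\end{lemma}

\subsection{The schemes in \cite{LAP} and \cite{CZJW}}
Put $n=N/2$. Server $A$ stores $A_1,\ldots,A_n$, server $B$ stores $B_1,\ldots,B_n$, and server $P$ stores $P_i=A_i+B_i$ for $1\le i\le n$. A request is described as follows.
\begin{itemize}
\item $\cK$ is the disjoint union of $\cK_A$ and $\cK_B$, of sizes $K_A$ and $K_B$. User $k$ wants $A_{d_k}$ if $k\in\cK_A$, and $B_{d_k}$ if $k\in\cK_B$.
\item We call $d_k$ the \emph{index} of user $k$, and write $u$ for the number of different indices. Thus $u\le n$.
\item The numbers of different files requested from $A$ and $B$ are $e_A$ and $e_B$, and $e=e_A+e_B$.
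\end{itemize}
Each server knows the request and broadcasts a function of its own content. A triple $(R_A,R_B,R_P)$ is \emph{achievable} for a placement and a request if signals of at most $R_AF$, $R_BF$ and $R_PF$ bits let all users decode without error. Here $F$ may be chosen freely, and limits of such triples are included. The rate is $\max\{R_A,R_B,R_P\}$. Under MN placement the achievable triples form a convex set, since we can cut all packets in the same proportions and use a different delivery on each part. We denote by $R^*$ the infimum, over all uncoded placements and all deliveries, of the rate for the worst request.

In \cite{LAP}, two different sets $\cS_1,\cS_2$ form an \emph{effective pair} if $\cS_1\setminus\cS_2\subseteq\cK_A$ and $\cS_2\setminus\cS_1\subseteq\cK_B$. Such a pair is served by one packet from each server. An unpaired set is served by one packet from each of two servers.

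\begin{theorem}[\cite{LAP,CZJW}]\label{th-old}
Let $K_A=K_B$. Under MN placement the rate $\frac12R_{MN}$ is achievable for even $t$, and $(\frac12+\frac16\Delta')R_{MN}$ is achievable for odd $t$, where $\Delta'$ is the fraction of sets left unpaired in \cite{CZJW}.
\end{theorem}

For large $K$ and $\lambda=M/N$, the estimate of $3\Delta'$ given in \cite{CZJW} is $|1-3\lambda|(1-\lambda)+\lambda^2$ for $\lambda\le\frac{3-\sqrt5}{2}$, then $|2\lambda-1|$ for $\lambda\le\frac{\sqrt5-1}{2}$, and $(1-\lambda)^2+\lambda|3\lambda-2|$ beyond.

\subsection{Research motivation}
Better matchings cannot always remove $\Delta'$. Take $t=1$ and $K_A=K_B$. There are $K^2/4$ sets with one user on each side, no two of which form an effective pair, and only $K^2/4-K/2$ other sets. So at least $K/2$ sets stay unpaired.

Pairing also misses a second saving. If $K>n$, some users share an index even when all requested files are different. By Lemma \ref{le-YMA}, the combinations of packet positions used in the messages are then linearly dependent. The next section avoids pairing and makes use of these dependencies.

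\section{Optimal scheme for three servers}\label{sec-three}
All our schemes use MN placement, so user $k$ also knows $P_{i,\cT}$ whenever $k\in\cT$. We cut each packet into two halves, marked by superscripts $1$ and $2$.

A \emph{form} is an element of the $\mathbb F_2$-vector space with basis $x_{i,\cT}$, where $1\le i\le n$ and $|\cT|=t$. For a form $f$, let $f(A)$ be the packet obtained by substituting $A_{i,\cT}$ for $x_{i,\cT}$, and let $f(A^1),f(A^2)$ be its halves. The same notation is used for $B$ and $P$, so $f(P)=f(A)+f(B)$. Put
\[
\alpha_\cS=\sum_{k\in\cS\cap\cK_A}x_{d_k,\cS\setminus\{k\}},\qquad
\beta_\cS=\sum_{k\in\cS\cap\cK_B}x_{d_k,\cS\setminus\{k\}},\qquad
\gamma_\cS=\alpha_\cS+\beta_\cS .
\]
The MN message for $\cS$ is
\begin{equation}\label{eq-m}
m_\cS=\alpha_\cS(A)+\beta_\cS(B)=\gamma_\cS(B)+\alpha_\cS(P)=\gamma_\cS(A)+\beta_\cS(P).
\end{equation}
Let $Y$ be the span of all $\gamma_\cS$. Applying Lemma \ref{le-YMA} with the indices in the role of files gives
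\begin{equation}\label{eq-Y}
\dim Y\le\binom Kt\rho(u).
\end{equation}

The first lemma serves any set with half a packet from each server. It already gives the rate $\frac12R_{MN}$ for every $t$ and every request.

\begin{lemma}\label{le-split}
The set $\cS$ is served by the three half packets
\begin{equation}\label{eq-split}
\gamma_\cS(A^1),\qquad \gamma_\cS(B^2),\qquad \pi_\cS=\alpha_\cS(P^2)+\beta_\cS(P^1).
\end{equation}
\end{lemma}
\begin{proof}
User $k\in\cS$ can cancel all terms except those with subscript $(d_k,\cS\setminus\{k\})$. If $k\in\cK_A$, it is left with $A^1,B^2,P^2$ at this subscript, and $A^2=B^2+P^2$. If $k\in\cK_B$, it is left with $A^1,B^2,P^1$, and $B^1=A^1+P^1$.
\end{proof}

To go below $\frac12R_{MN}$, we let the data servers \emph{send} a form $f$ in one of three modes:
\begin{itemize}
\item in mode $\mathsf A$, server $A$ broadcasts $f(A)$;
\item in mode $\mathsf B$, server $B$ broadcasts $f(B)$;
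\item in mode $\mathsf H$, server $A$ broadcasts $f(A^1)$ and server $B$ broadcasts $f(B^2)$.
\end{itemize}
Each mode costs $A$ and $B$ together one packet. At any moment, $V$ denotes the span of the forms sent so far. A quantity is \emph{known} if it can be computed from the signals broadcast so far.

\begin{lemma}\label{le-complete}
Let $f,g$ be forms with $f+g\in V$, and let $h\in\{1,2\}$. Then $P$ can make $f(A^h)+g(B^h)$ known by broadcasting half a packet.
\end{lemma}
\begin{proof}
Each form that was sent is known on $A^h$ or on $B^h$. So $f+g=v+v'$ for some forms with $v(A^h)$ and $v'(B^h)$ known. Server $P$ broadcasts $(f+v)(P^h)$. Then
\[
v(A^h)+v'(B^h)+(f+v)(P^h)=f(A^h)+(f+v+v')(B^h)=f(A^h)+g(B^h).\qedhere
\]
\end{proof}

The two lemmas give the following way to serve a set $\cS$, which we call the \emph{basic step}.
\begin{itemize}
\item If $\gamma_\cS\notin V$, then $\gamma_\cS$ is sent in mode $\mathsf H$ and $P$ broadcasts $\pi_\cS$.
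\item If $\gamma_\cS\in V$, then $P$ makes both halves of $m_\cS$ known, by Lemma \ref{le-complete} with $f=\alpha_\cS$ and $g=\beta_\cS$.
\end{itemize}
In both cases $A$ and $P$ together transmit one packet, and so do $B$ and $P$. If the forms sent before the step are linearly independent, the same holds after it.

\begin{example}\label{ex-1}
Let $K=N=4$ and $t=1$, and let users $1,2,3,4$ request $A_1,A_2,B_1,B_2$. The sets $\{1,2\}$ and $\{3,4\}$ are served by
\[
A_{1,\{2\}}+A_{2,\{1\}}\qquad\text{and}\qquad B_{1,\{4\}}+B_{2,\{3\}} .
\]
The sets $\{1,3\}$, $\{2,4\}$ and $\{1,4\}$ are served by \eqref{eq-split}. For the last set we have $\gamma_{\{2,3\}}=\gamma_{\{1,2\}}+\gamma_{\{3,4\}}+\gamma_{\{1,4\}}$. So $m_{\{2,3\}}=A_{2,\{3\}}+B_{1,\{2\}}$ becomes known when $P$ broadcasts
\[
P^1_{2,\{3\}}+P^1_{1,\{2\}}+P^1_{1,\{4\}}\qquad\text{and}\qquad P^2_{2,\{3\}}+P^2_{1,\{2\}}+P^2_{2,\{1\}} .
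\]
Each server transmits five half packets, so the rate is $\frac58$. Here $\frac12R_{MN}=\frac34$. At least two of the six sets stay unpaired in any pairing, so Theorem \ref{th-old} gives at best $\frac56$.
\end{example}

The next lemma shows that we only need to control the loads of pairs of servers.

\begin{lemma}\label{le-balance}
Let $r\ge\rho(u)$. If some achievable triple has all three pairwise sums at most $r$, then $(\frac r2,\frac r2,\frac r2)$ is achievable.
\end{lemma}
\begin{proof}
By Lemma \ref{le-YMA}, any one server can deliver its own file of index $d_k$ to every user $k$ with load $\rho(u)$. Any two of $A_i,B_i,P_i$ determine the third. So $(r,r,0)$, $(r,0,r)$ and $(0,r,r)$ are achievable.

Let the given triple have pairwise sums $r-\delta_{AB}$, $r-\delta_{AP}$, $r-\delta_{BP}$. Combine it with these three triples, using weights proportional to $r,\delta_{AB},\delta_{AP},\delta_{BP}$ in this order. The load of $A$ and $B$ together becomes
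\[
\frac{r(r-\delta_{AB})+2r\delta_{AB}+r\delta_{AP}+r\delta_{BP}}{r+\delta_{AB}+\delta_{AP}+\delta_{BP}}=r .
\]
The same holds for the other two pairs, so each load is $r/2$.
\end{proof}

We now make all pairwise sums at most $\rho(n)$. By the symmetry between $A$ and $B$ there are two cases.

\subsection{$K_A\le N/2$ and $K_B\le N/2$}
This case contains every request of distinct files. It is covered by the following lemma, which holds for all $K$ and $N$.

\begin{lemma}\label{le-first}
For every request there is an achievable triple with
\[
R_A+R_B\le\rho(u),\qquad R_A+R_P\le\rho(K_A),\qquad R_B+R_P\le\rho(K_B).
\]
\end{lemma}
\begin{proof}
Send a basis of $\langle\gamma_\cS:\cS\subseteq\cK_A\rangle$ in mode $\mathsf A$ and a basis of $\langle\gamma_\cS:\cS\subseteq\cK_B\rangle$ in mode $\mathsf B$. This makes $m_\cS$ known for all $\cS$ inside $\cK_A$ or inside $\cK_B$. Then apply the basic step to each remaining set.

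The first space involves only $x_{i,\cT}$ with $\cT\subseteq\cK_A$, and the second only those with $\cT\subseteq\cK_B$. As $t\ge1$, the two spaces meet in $0$. Hence all forms sent are linearly independent elements of $Y$, and \eqref{eq-Y} gives the first bound. Servers $A$ and $P$ together transmit at most one packet for each $\cS\not\subseteq\cK_B$, and nothing else. There are $\binom K{t+1}-\binom{K_B}{t+1}=\binom Kt\rho(K_A)$ such sets, which gives the second bound. The third follows in the same way.
\end{proof}

\subsection{$K_A>N/2$}
Now some files of $A$ are requested more than once. We must use these repetitions to lower the load of $A$ and $P$, while keeping the forms sent independent. This puts extra load on $B$ and $P$, and the condition $K\le N$ leaves room for it.

We keep track of relations among forms in the algebra $\mathbb F_2[y_1,\ldots,y_K]/(y_1^2,\ldots,y_K^2)$, whose basis consists of the monomials $y_\cQ=\prod_{k\in\cQ}y_k$, $\cQ\subseteq\cK$. In characteristic $2$ the partial derivatives $\partial_k=\partial/\partial y_k$ are well-defined derivations of this algebra. Extend $x_i[y_\cT]=x_{i,\cT}$ linearly to elements of degree $t$. Extend $\alpha[y_\cS]=\alpha_\cS$, $\beta[y_\cS]=\beta_\cS$ and $\gamma[y_\cS]=\gamma_\cS$ linearly to elements $\omega$ of degree $t+1$. Then
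\begin{equation}\label{eq-der}
\alpha[\omega]=\sum_{i=1}^n x_i[D^A_i\omega],\qquad \beta[\omega]=\sum_{i=1}^n x_i[D^B_i\omega],
\end{equation}
where $D_i^A$ is the sum of $\partial_k$ over the users requesting $A_i$, and $D_i^B$ is the sum over those requesting $B_i$.

\begin{lemma}\label{le-second}
If $K\le N$ and $K_A>n$, there is an achievable triple whose pairwise sums are all at most $\rho(n)$.
\end{lemma}
\begin{proof}
Put $j=K_A-n$ and $c=K-n=K_B+j$. Since $c\le n$, we have $c+j\le K_A$. We must bound the load of each pair of servers by $\binom K{t+1}-\binom c{t+1}$ packets.

Choose a leader for each file requested from $A$. Then $\cK_A$ contains $K_A-e_A\ge j$ non-leaders. Let $\cJ$ consist of $j$ of them, let $\ell(k)$ be the leader of the file requested by $k\in\cJ$, and put
\[
\cG=\{\ell(k):k\in\cJ\},\qquad \cU=\cJ\cup\cG\cup\cK_B .
\]
Note that $|\cG|\le j$. Let $\cF_0$, $\cF_1$, $\cF_2$ be the families of sets $\cS\subseteq\cU$ that contain no user, exactly one user, and at least two users of $\cK_B$, respectively. Let $\cF_a^*$ consist of the members of $\cF_a$ that meet $\cG$. Put
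\[
z=|\cF_1\setminus\cF_1^*|=K_B\binom jt .
\]

For $\cT\subseteq\cJ$ let $w_\cT=\prod_{k\in\cT}(y_k+y_{\ell(k)})$. This is $y_\cT$ plus monomials $y_{\cT'}$ with $\cT'\subseteq\cJ\cup\cG$ and $\cT'\cap\cG\neq\emptyset$. Every $D_i^A$ and $D_i^B$ annihilates each factor of $w_\cT$. So \eqref{eq-der} and the product rule give
\begin{align}
\alpha[w_\cT y_\cQ]&=0 &&\text{for }\cQ\subseteq\cK_B,\ |\cT|+|\cQ|=t+1,\label{eq-rel1}\\
\gamma[w_\cT y_k]&=x_{d_k}[w_\cT] &&\text{for }k\in\cK,\ |\cT|=t.\label{eq-rel2}
\end{align}
Define three spaces of forms:
\[
Z=\langle x_{d_b}[w_\cT]: b\in\cK_B,\ \cT\subseteq\cJ,\ |\cT|=t\rangle,\qquad
Y_A=Z+\langle\gamma_\cS:\cS\subseteq\cK_A\rangle,\qquad
Y_\cU=\langle\gamma_\cS:\cS\subseteq\cU\rangle .
\]
Then $\dim Z\le z$. By \eqref{eq-rel2} we have $Z\subseteq Y_\cU$, so all three spaces lie in $Y$.

\emph{Two dimension bounds.} We claim that
\begin{equation}\label{eq-dim}
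\dim Y_A\le\binom{K_A}{t+1}-\binom j{t+1},\qquad \dim(Y_A\cap Y_\cU)\le|\cF_0^*|+z .
\end{equation}

For the first bound put $s=n-e_A$, so that $K_A-e_A=j+s$. By Lemma \ref{le-YMA} for the users in $\cK_A$, the forms $\gamma_\cS$ with $\cS\subseteq\cK_A$ span a space of dimension at most $\binom{K_A}{t+1}-\binom{j+s}{t+1}$. By \eqref{eq-rel2}, this space contains $x_i[w_\cT]$ whenever $A_i$ is requested. At most $s\binom jt$ generators of $Z$ remain, and $s\binom jt\le\binom{j+s}{t+1}-\binom j{t+1}$. This proves the first bound.

For the second, add users of $\cK_B$ to $\cG$ to get a set $\cG'$ with exactly one user for each index that occurs in $\cU$. By Lemma \ref{le-YMA}, $Y_\cU$ is spanned by the $\gamma_\cS$ with $\cS\subseteq\cU$ and $\cS\cap\cG'\ne\emptyset$. Call such a set \emph{good} if it contains some $l\in\cG'$ with $\cS\setminus\{l\}\not\subseteq\cK_A$. Those that are not good lie in $\cF_0^*$ or in $\cF_1\setminus\cF_1^*$. So the forms of the good sets span a subspace of codimension at most $|\cF_0^*|+z$ in $Y_\cU$, and it suffices to show that this subspace meets $Y_A$ in $0$.

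Take a sum of $\gamma_\cS$ over a nonempty family of good sets. In this family choose $\cS$ with $|\cS\cap\cG'|$ smallest, and choose $l$ as above. Any other set whose form involves $x_{d_l,\cS\setminus\{l\}}$ arises from $\cS$ by replacing $l$ with another user of the same index. Such a set has fewer members in $\cG'$, so it is not in the family. Hence the sum involves $x_{d_l,\cS\setminus\{l\}}$. But forms in $Y_A$ involve only $x_{i,\cT}$ with $\cT\subseteq\cK_A$. So the sum is not in $Y_A$, and \eqref{eq-dim} is proved.

\emph{Delivery.} There are four stages.
\begin{enumerate}
\item Send a basis of $Z+\langle\gamma_\cS:\cS\in\cF_2\rangle$ in mode $\mathsf B$. Server $P$ broadcasts $\alpha_\cS(P)$ for all $\cS\in\cF_2^*$.
\item Take the sets $\cS\in\cF_1^*$ in turn. Server $P$ broadcasts $\pi_\cS$. If $\gamma_\cS\notin V$, send $\gamma_\cS$ in mode $\mathsf H$. Otherwise $\gamma_\cS(B^2)$ is already known, because mode $\mathsf A$ has not been used, and $P$ makes $\gamma_\cS(A^1)$ known by Lemma \ref{le-complete} with $g=0$.
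\item For each $f$ in a basis of $Y_A\cap V$, server $P$ makes $f(A)$ known with one packet, by Lemma \ref{le-complete} with $g=0$. Extend this basis to a basis of $Y_A$, and send the added forms in mode $\mathsf A$.
\item Apply the basic step to each set contained in neither $\cU$ nor $\cK_A$. Let $\nu$ be the number of these sets.
\end{enumerate}

\emph{Correctness.} Stage 2 makes the signals \eqref{eq-split} known for all sets in $\cF_1^*$. Stage 3 serves the subsets of $\cK_A$, and stage 4 serves its own sets. It remains to consider $\cF_2$ and $\cF_1\setminus\cF_1^*$.

Let $\cS\in\cF_2$. Stage 1 makes $\gamma_\cS(B)$ known, so by \eqref{eq-m} we need only $\alpha_\cS(P)$. If $\cS\in\cF_2^*$, this was broadcast. Otherwise $\cS=\cT\cup\cQ$ with $\cT\subseteq\cJ$ and $\cQ\subseteq\cK_B$, and \eqref{eq-rel1} expresses $\alpha_\cS$ as a sum of forms $\alpha_{\cS'}$ with $\cS'\in\cF_2^*$.

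Let $\cS=\cT\cup\{b\}\in\cF_1\setminus\cF_1^*$, where $\cT\subseteq\cJ$ and $b\in\cK_B$. The element $\omega=w_\cT y_b$ is $y_\cS$ plus monomials of sets in $\cF_1^*$. By \eqref{eq-rel1} and \eqref{eq-rel2}, $\alpha[\omega]=0$ and $\beta[\omega]=\gamma[\omega]=f$ for some $f\in Z$. So summing the signals \eqref{eq-split} over the monomials of $\omega$ gives $f(A^1)$, $f(B^2)$ and $f(P^1)$. These are known, since stage 1 gives $f(B)$ and stage 3 gives $f(A)$. Hence the signals \eqref{eq-split} for $\cS$ are known, and $\cS$ is served.

\emph{Loads.} The forms sent are linearly independent elements of $Y$, so $R_A+R_B\le\rho(u)\le\rho(n)$.

Servers $A$ and $P$ together transmit $|\cF_2^*|+|\cF_1^*|+\dim Y_A+\nu$ packets. By \eqref{eq-dim} this is at most the number of sets not contained in $\cJ\cup\cK_B$, which is $\binom K{t+1}-\binom c{t+1}$.

At the start of stage 3 we have $V\subseteq Y_\cU$. So by \eqref{eq-dim}, the number of packets transmitted by $B$ and $P$ in the four stages is at most
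\begin{equation}\label{eq-BP}
\big(z+|\cF_2|+|\cF_2^*|\big)+|\cF_1^*|+\big(|\cF_0^*|+z\big)+\nu
=\binom K{t+1}-\binom{K_A}{t+1}+|\cF_0^*|+z+|\cF_2^*| .
\end{equation}
Enlarge $\cG$ by dummy elements to a set $\cG^+$ of size $j$. Exactly $\binom{c+j}{t+1}-\binom c{t+1}$ of the $(t+1)$-subsets of $\cJ\cup\cG^+\cup\cK_B$ meet $\cG^+$. They include $\cF_0^*$ and $\cF_2^*$. As $t\ge1$, they also include the $z$ further sets made of $t$ elements of $\cG^+$ and one user of $\cK_B$. Since $c+j\le K_A$, we get
\[
|\cF_0^*|+z+|\cF_2^*|\le\binom{K_A}{t+1}-\binom c{t+1}.
\]
So \eqref{eq-BP} is at most $\binom K{t+1}-\binom c{t+1}$.
\end{proof}

\subsection{Lower bounds and the optimal rate}
We fix the content of one server, so that its signal carries no information, and apply the successive decoding argument of \cite{WTP,YMA} to the other two. The deliveries need not be linear.

\begin{lemma}\label{le-lower}
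The following hold for all $K$ and $N$.
\begin{enumerate}
\item Under MN placement, every triple achievable for a given request satisfies $R_A+R_B\ge\rho(u)$, $R_A+R_P\ge\rho(e_A)$ and $R_B+R_P\ge\rho(e_B)$.
\item For every uncoded placement, some request needs rate at least $\frac12\rho(n)$. If $K\le N$, this request can be taken to consist of distinct files.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an uncoded placement, and suppose that users $k_1,\ldots,k_m$ request different files $A_{i_1},\ldots,A_{i_m}$. Let $\cD$ be the union, over $1\le s\le m$, of the bits of $A_{i_s}$ that none of $k_1,\ldots,k_s$ has cached. Set every bit of the library outside $\cD$ to zero. Then the signal of $B$ is constant. The bits of $\cD$ cached by $k_s$ all belong to $A_{i_1},\ldots,A_{i_{s-1}}$. So from the signals of $A$ and $P$ we can run the decoders of $k_1,\ldots,k_m$ in turn and recover $\cD$. Hence
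\begin{equation}\label{eq-D}
(R_A+R_P)F\ge|\cD| .
\end{equation}

1) Under MN placement $|\cD|=F\sum_{s\le m}q_s(t)=F\rho(m)$. Taking $m=e_A$ gives the second inequality, and the third is symmetric. For the first, choose $u$ users with different indices and define $\cD$ inside the files of $A$ with these indices. Set the other bits of $A$ to zero, and put $B_i=A_i$ for all $i$. Now the signal of $P$ is constant. Each user caches the same positions of $A_i$ and $B_i$, so the same decoding recovers $\cD$ from the signals of $A$ and $B$.

2) On average, a bit of the library is cached by at most $KM/N=t$ users. So this is also true for the bits of one of the data servers, say $A$. Let $m=\min\{K,n\}$. Choose a sequence of $m$ different users and a sequence of $m$ different indices, uniformly and independently. The other users request files of $B$, which can be distinct if $K\le N$. A bit cached by exactly $\tau$ users is missed by all of $k_1,\ldots,k_s$ with probability $q_s(\tau)$. We have
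\[
q_s(\tau)-q_s(\tau+1)=\binom{K-\tau-1}{s-1}\Big/\binom Ks\qquad(0\le\tau<K),
\]
so the piecewise linear interpolation of $q_s$ is convex and nonincreasing. By Jensen's inequality the expectation of $|\cD|$ is at least $F\sum_{s\le m}q_s(t)=F\rho(n)$. By \eqref{eq-D}, some request has $R_A+R_P\ge\rho(n)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th-main}
In the three-server system, let $K\le N$ and let $t=\frac{KM}{N}$ be an integer with $1\le t\le K-1$. Then the optimal worst-case rate under uncoded placement is
\[
R^*=\frac12\rho(N/2)=\frac{\binom K{t+1}-\binom{\max\{K-N/2,\,0\}}{t+1}}{2\binom Kt}.
\]
It is attained by MN placement with XOR delivery. The value is unchanged if only requests of distinct files are allowed.
\end{theorem}
\begin{proof}
For any request, Lemma \ref{le-first} or Lemma \ref{le-second}, with $A$ and $B$ exchanged if necessary, gives a triple with pairwise sums at most $\rho(n)$. Lemma \ref{le-balance} with $r=\rho(n)$ then gives the rate $\frac12\rho(n)$. The converse is part 2) of Lemma \ref{le-lower}.
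\end{proof}

The proof of part 2) of Lemma \ref{le-lower} also applies to non-integer $t$, with $q_s$ interpolated. Together with memory sharing, this shows that for $K\le N$ and all real $M\in[N/K,N]$, $R^*$ is the linear interpolation of the values \eqref{eq-intro}.

For requests of distinct files, which are the ones considered in \cite{LAP}, we can describe all achievable loads.

\begin{theorem}\label{th-region}
Consider MN placement with $1\le t\le K-1$ and a request of $K$ distinct files with $u$ different indices. A nonnegative triple is achievable if and only if
\begin{equation}\label{eq-region}
R_A+R_B\ge\rho(u),\qquad R_A+R_P\ge\rho(K_A),\qquad R_B+R_P\ge\rho(K_B).
\end{equation}
In particular, the optimal rate for this request is $\frac12\rho(u)$.
\end{theorem}
\begin{proof}
Here $e_A=K_A$ and $e_B=K_B$, so \eqref{eq-region} is necessary by Lemma \ref{le-lower}. Each point of the polyhedron of nonnegative solutions dominates a convex combination of its vertices, so it suffices to achieve the vertices.

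A vertex with three positive coordinates has equality throughout \eqref{eq-region}. This determines it, and by Lemma \ref{le-lower} it is the triple of Lemma \ref{le-first}. A vertex with a zero coordinate dominates one of
\[
(\rho(K_A),\rho(K_B),0),\qquad(0,\rho(u),\rho(K_A)),\qquad(\rho(u),0,\rho(K_B)).
\]
These are achieved by the three expressions for $m_\cS$ in \eqref{eq-m}. Indeed, only $\binom Kt\rho(K_A)$ of the forms $\alpha_\cS$ and $\binom Kt\rho(K_B)$ of the forms $\beta_\cS$ are nonzero, and the forms $\gamma_\cS$ obey \eqref{eq-Y}. The last claim follows since $K_A,K_B\le u$.
\end{proof}

\begin{remark}
For distinct files, the rate $\frac12\rho(u)$ needs no cut finer than half packets. Let $a=\binom{K-u}{t+1}$, and note that $K-u\le\min\{K_A,K_B\}$. Send $\gamma_\cS$ in mode $\mathsf A$ for $a$ subsets of $\cK_A$, and in mode $\mathsf B$ for $a$ subsets of $\cK_B$. These $2a$ forms have disjoint supports. Apply the basic step to all other sets. By \eqref{eq-Y} and Lemma \ref{le-lower}, exactly $\binom K{t+1}-a$ forms are sent, so $P$ alone completes exactly $a$ sets. Each server therefore transmits $a+\frac12\big(\binom K{t+1}-3a\big)=\frac12\binom Kt\rho(u)$ packets, as in Example \ref{ex-1}.
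\end{remark}

\section{General cases}\label{sec-general}
\subsection{More users than files}
For $K>N$ we do not determine $R^*$ exactly, but the following bounds are close.

\begin{theorem}\label{th-many}
In the three-server system with $K>N$ and integer $t$, $1\le t\le K-1$,
\[
\max\Big\{\frac{\rho(n)}2,\frac{\rho(N)}3\Big\}\le R^*\le\frac{\rho(n)\rho(N)}{\rho(n)+\rho(N)}\le\frac12R_{MN}.
\]
The ratio of the middle upper bound to the lower bound is at most $\min\{\frac65,\ 1+\frac12\exp(-M/2)\}$.
\end{theorem}
\begin{proof}
Serve every set by \eqref{eq-split}. The signals of $A$ are the MN messages for a request of $u$ different half files, and so are those of $B$. The signals of $P$ are the MN messages for a request of $e$ different half files. By Lemma \ref{le-YMA}, the triple $\frac12(\rho(u),\rho(u),\rho(e))$ is achievable. Combine it with $(\rho(u),\rho(u),0)$, giving the latter the weight $\frac{\rho(e)-\rho(u)}{\rho(e)+\rho(u)}$. All three loads become $\frac{\rho(u)\rho(e)}{\rho(u)+\rho(e)}$. This expression is nondecreasing in $u\le n$ and $e\le N$, which gives the upper bounds.

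The first lower bound is Lemma \ref{le-lower}. For the second, one server holding all files could broadcast all three signals. By \cite[Corollary 1]{YMA}, its worst-case load under uncoded placement is at least $\rho(N)$.

With $\eta=\rho(N)/\rho(n)\ge1$, the ratio of the bounds is $\min\{2\eta,3\}/(1+\eta)$. This is at most $\frac65$, and also at most $1+\frac12(\eta-1)$. Since $q_{s+1}(t)\le(1-\frac tK)q_s(t)$, \eqref{eq-rho} gives $\eta-1\le(1-\frac MN)^{n}\le\exp(-M/2)$.
\end{proof}

\subsection{More data servers and parity servers}
Now let there be $L$ data servers and $p\ge1$ parity servers. Data server $s$ stores the files $W_{s,i}$, $1\le i\le N/L$. The rates stated in \cite[Section IV]{CZJW}, following \cite{LAP}, are $\frac{L-1}{L}R_{MN}$ for $p=1$ and $(\frac12+\frac{L-2}{2L+4}\Delta')R_{MN}$ for $p=2$.

To extend Lemma \ref{le-split}, we read one part of a packet from its own server and repair the rest from the other servers, as in a minimum storage regenerating code \cite{DGWWR}. The use of field elements of distinct prime degrees for such a repair is due to Tamo, Ye and Barg \cite{TYB}.

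\begin{theorem}\label{th-L}
Let $t$ be an integer with $1\le t\le K-1$.
\begin{enumerate}
\item Whatever the parity servers store, every scheme with uncoded placement has worst-case rate at least $\rho(N/L)/(p+1)$.
\item There is a systematic MDS storage code for which MN placement serves every request at rate $\rho(N)/(p+1)\le R_{MN}/(p+1)$. For $p=1$ the XOR parity works. For $p=2$ the parities $\sum_sW_{s,i}$ and $\sum_s\theta_sW_{s,i}$ work, for suitable elements $\theta_s$ of a large field.
\end{enumerate}
Hence $R_{MN}/(p+1)$ is the optimal worst-case rate under uncoded placement when $N/L\ge K-t$.
\end{theorem}
\begin{proof}
1) Choose a data server whose bits are cached by at most $t$ users on average, and set the files of the other data servers to zero. Only $p+1$ signals are then non-constant. The proof of part 2) of Lemma \ref{le-lower} shows that their total load is at least $\rho(N/L)$ for some request.

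2) Let $Q\ge\max\{p,2\}$ be a power of $2$, and let $\xi_1,\ldots,\xi_p\in\mathbb F_Q$ be distinct. Take distinct primes $r_1,\ldots,r_L\ge p$ with product $r$, and let $\theta_s\in\mathbb F_{Q^r}$ have degree $r_s$ over $\mathbb F_Q$. The automorphism $\sigma_s(x)=x^{Q^{r/r_s}}$ fixes $\mathbb F_Q$ and every $\theta_{s'}$ with $s'\ne s$. The elements $\sigma_s^v(\theta_s)$, $1\le v\le p$, are distinct.

Parity server $h$ stores $\sum_sg_{h,s}W_{s,i}$, computed symbol by symbol over $\mathbb F_{Q^r}$, where $g_{h,s}=1/(\xi_h+\theta_s)$. Square Cauchy matrices are invertible. So the code is MDS, and for each $s$:
\begin{equation}\label{eq-repair}
\sigma_s(g_{h,s'})=g_{h,s'}\ \text{ for all $h$ and all }s'\ne s,\qquad\big(\sigma_s^v(g_{h,s})\big)_{1\le h,v\le p}\ \text{ is invertible}.
\end{equation}
The MDS property and \eqref{eq-repair} also hold for $p=1$ with $g_{1,s}=1$, and for $p=2$ with $g_{1,s}=1$ and $g_{2,s}=\theta_s$.

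Let each packet consist of $p+1$ symbols, $X=(X^{(0)},\ldots,X^{(p)})$, and put $\phi_s(X)=\sum_{v=1}^p\sigma_s^v(X^{(v)})$. Fix $i$ and $\cT$, and write $X_{s}$ for the packet of $W_{s,i}$ labelled $\cT$. To read $X_s$, take $X_s^{(0)}$ from server $s$, and take $\phi_s$ of the corresponding packet from every other server. By \eqref{eq-repair}, the symbol from parity server $h$ is
\[
\sum_{s'\ne s}g_{h,s'}\phi_s(X_{s'})+\sum_{v=1}^p\sigma_s^v(g_{h,s})\,\sigma_s^v(X_s^{(v)}).
\]
The first sum can be removed using the symbols from the data servers. By \eqref{eq-repair}, the $p$ remaining equations determine $X_s^{(1)},\ldots,X_s^{(p)}$.

So for each file and each $\cT$, every server holds one symbol, and these symbols together determine the packet. The users in $\cT$ can compute all of them from their caches. Thus each server faces a single-server problem with MN placement and $N$ files of $F/(p+1)$ bits. By Lemma \ref{le-YMA}, load $\rho(N)/(p+1)$ suffices.
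\end{proof}

For $p=1$ no field extension is needed, since \eqref{eq-repair} holds over $\mathbb F_2$ with each $\sigma_s$ the identity. So a single XOR parity gives the rate $\frac12R_{MN}$ for any $L$, using half packets. For $p\ge2$ the degree of the field above grows faster than exponentially in $L$.

\section{Conclusion}\label{sec-con}
For two data servers and one parity server, we determined the optimal worst-case rate under uncoded placement when $K\le N$ and $M\ge N/K$. For integer $t$ it is at most $\frac12R_{MN}$, and it is strictly smaller when $t<K-N/2$. Under MN placement we found all achievable loads for requests of distinct files. With $p$ suitably coded parity servers we obtained the rate $R_{MN}/(p+1)$ for any number of data servers.

We have not determined the exact three-server rate for $K>N$ or for $M<N/K$. For more servers, our bounds do not meet when $N/L<K-t$. Our lower bounds assume uncoded placement, and it would be interesting to know how much coded placement can gain in this model.

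\end{document}
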